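\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\kin}{k_{\textup{in}}}
\newcommand{\kout}{k_{\textup{out}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sk}{Sk}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Divergence of local zooming, and a network-independent quantizer for average consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that the zooming-in/zooming-out consensus algorithm can diverge. For every odd number of quantization levels and every pair of zooming factors, there is a connected undirected graph with maximum-degree weights on which an open set of initial states, large compared with the initial scale, diverges exponentially. We then repair the algorithm by letting each agent use the scales of its neighbors. A single fixed-length coder now converges exponentially, from every initial state, on all strongly connected networks with doubly stochastic weights whose diagonal is at least a given $a>0$.
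\end{abstract}

\section{Introduction}
In average consensus over digital links, $N$ agents compute the mean of their numbers while sending finitely many bits per step. Exact convergence calls for a quantizer whose scale shrinks with the disagreement. The scale can follow a common schedule, but designing one takes information about the whole network. Carli, Fagnani, Frasca and Zampieri \cite{CFFZ} let each agent adapt its own scale instead: it is multiplied by $\kout>1$ when the quantizer saturates, and by $\kin<1$ otherwise.

Their convergence theorem covers a regime in which saturation never occurs. It needs $\kin$ to exceed the rate $\rho$ of the unquantized algorithm, about $\sqrt N/(\kin-\rho)$ levels, and a large initial scale. Their simulations are far more favorable. Three or five symbols suffice, the alphabet does not seem to depend on $N$, and consensus is reached even when $\kin<\rho$. They single out scalability as the main theoretical issue. Can one coder, chosen without knowing the network or the data, be trusted on every network?

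We give two answers. For the coder of \cite{CFFZ} with an odd number of levels, the answer is no, whatever its parameters: it diverges exponentially on some undirected graph, for an open set of initial states (Theorem~\ref{th:div}). If each agent also uses the scales of its neighbors, which it already computes in order to decode, the answer is yes (Theorem~\ref{th:conv}). More precisely, let the weights have diagonal at least $a$, and let $0<\epsilon<a$. Then $O(\log\frac1{a\epsilon})$ bits per step give convergence from every initial state. For symmetric weights the squared rate is at most
\[
\max\{\rho^2+\epsilon(1-\rho^2),\ (1-a)^2+\epsilon\}.
\]
On slowly mixing networks, a fixed number of bits thus retains almost all of the spectral gap, with no tuning.

\subsection{Related works}
Zooming goes back to \cite{BL}, and its use for consensus is also analyzed in \cite{CBZ}. The work closest to our positive result is \cite{BZ}. It proves asymptotic agreement for a modified zooming scheme, whose parameters can be chosen independently of $N$ under an additional hypothesis. In \cite{LFXZ}, one bit per step is shown to suffice on undirected graphs, with a gain and a common schedule computed from the spectrum and from a bound on the data. The scheme of \cite{MSL} applies to a large class of linearly convergent algorithms. It is tuned to their rate $\rho$ and uses $O(\log(1+\frac1{1-\rho}))$ bits per scalar on average. The recent algorithm of \cite{MROC} uses a fixed number of bits on unbalanced digraphs and detects termination, but needs a bound on the diameter. Its authors ask for quantized averaging without global parameters. Corollary~\ref{cor:push} provides this, without termination detection. We know of no earlier general divergence theorem for the algorithm of \cite{CFFZ}.

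That finite-rate coders respond badly to unforeseen inputs is known from stabilization theory \cite{Ma}. Here there are no external inputs, so the network must produce its own surprises forever. We borrow the double cover of \cite{Gr} and the ratio method of \cite{KDG}. Our scale recursion resembles Rubio de Francia's construction of majorants \cite{RdF}.

\subsection{Outline}
Sections~\ref{sec:problem} and~\ref{sec:coder} set up the problem and the zooming coder. Section~\ref{sec:div} proves divergence. Section~\ref{sec:new}, which can be read independently of it, presents the new coder. Section~\ref{sec:end} lists what remains open.

\section{Average consensus}\label{sec:problem}
There are $N\ge2$ agents, and agent $j$ has a state $x_j(t)\in\R$. It broadcasts one symbol per step, from which it and its neighbors build the same estimate $\hat x_j(t)$. The dynamics is
\begin{equation}\label{eq:sys}
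x(t+1)=x(t)+u(t),\qquad u(t)=K\hat x(t),
\end{equation}
where an off-diagonal entry $K_{ji}$ vanishes unless $j$ hears $i$. Let $P=I+K$ be doubly stochastic and irreducible, with positive diagonal. Then \eqref{eq:sys} preserves the average, and for $\hat x=x$ all states converge to it. The rate is $\rho$, the largest modulus of an eigenvalue of $P$ other than $1$.

For an undirected graph with Laplacian $\mathcal L$ and maximum degree $\Delta$, the \emph{maximum-degree weights} are $K=-\mathcal L/(\Delta+1)$. These are the weights simulated in \cite{CFFZ}.

\section{Encoding and decoding}\label{sec:coder}
Throughout the paper $m$ is odd. Split $[-1,1]$ into $m$ equal intervals. The quantizer $Q_m$ maps each interval to its midpoint, with ties broken arbitrarily, and maps $z$ to its sign if $|z|>1$. The symbols $\pm1$ are called \emph{saturated}. Note that $0$ is a symbol.

The zooming coder of \cite{CFFZ} starts from $\hat x_j(0)=0$ and $l_j(1)=l_0>0$. For $t\ge1$ it sends
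\begin{equation}\label{eq:enc}
s_j(t)=Q_m\Bigl(\frac{x_j(t)-\hat x_j(t-1)}{l_j(t)}\Bigr)
\end{equation}
and updates
\begin{equation}\label{eq:dec}
\hat x_j(t)=\hat x_j(t-1)+l_j(t)s_j(t),\qquad
l_j(t+1)=\begin{cases}\kin l_j(t)&\text{if }|s_j(t)|<1,\\ \kout l_j(t)&\text{if }|s_j(t)|=1.\end{cases}
\end{equation}
We write $k=\kout$ and $\kappa=\kout/\kin$, and define $\alpha\in(0,1)$ by $\kin=\kappa^{-\alpha}$. A scale returns to its former value when a fraction $\alpha$ of the intervening symbols is saturated.

\begin{definition}[Signals]
A \emph{signal} of one agent consists of sequences $s,l,\hat x,x$ that obey \eqref{eq:dec}. We put $v=ls$, $e=x-\hat x$ and $u(t)=x(t+1)-x(t)$. The signal is \emph{admissible} if $|e|\le l/m$ whenever $|s|<1$, and $se\ge0$ whenever $|s|=1$. It is \emph{strict} if these inequalities are strict.
\end{definition}

Every signal obeying \eqref{eq:enc} is admissible, and every strict signal obeys \eqref{eq:enc}.

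\begin{lemma}[Tracking]\label{lem:track}
Let $\Phi(t)=|e(t)|+l(t+1)/(2k)$ and $c_0=(1-\kin)/(2k)$. An admissible signal satisfies
\begin{align}
|e(t)|&\le|e(t-1)+u(t-1)|,\label{eq:err}\\
\Phi(t)+c_0\,l(t)&\le\Phi(t-1)+|u(t-1)|.\label{eq:pot}
\end{align}
If $|s(t)|<1$, then also $(1+c_0/2)\Phi(t)\le\Phi(t-1)+|u(t-1)|$.
\end{lemma}
\begin{proof}
Let $d=e(t-1)+u(t-1)=e(t)+v(t)$. At a saturated step $|e(t)|=|d|-l(t)$, so $\Phi(t)=|d|-l(t)/2$. At any other step either $v(t)=0$ or $|v(t)|\ge2l(t)/m\ge2|e(t)|$. Hence $|e(t)|\le|d|$, while the second term of $\Phi$ drops by $c_0l(t)$. At such a step we also have $\Phi(t)\le2l(t)$.
\end{proof}

\section{Divergence of the zooming strategy}\label{sec:div}
\begin{theorem}[Divergence]\label{th:div}
Let $m$ be odd and $0<\kin<1<\kout$. There are a connected undirected graph and a number $\mu>1$ with the following property. For every $l_0>0$ there is a nonempty open set of initial states from which \eqref{eq:sys}--\eqref{eq:dec}, with maximum-degree weights, satisfies
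\[
\liminf_{t\to\infty}\ \mu^{-t}\Bigl(\max_jx_j(t)-\min_jx_j(t)\Bigr)>0 .
\]
\end{theorem}

The mechanism is the following. An agent that receives no input for a long time zooms in deeply. Its estimate then stays frozen for a proportional time, whatever happens to its state. While frozen, it shields the next agent on a path, which can therefore freeze for longer. Such a relay keeps an estimate constant for so long that the true state overshoots by a large factor.

We first describe this cycle in continuous time, and realize it with actual coders and a small external input. Next we let time-shifted copies of the network supply that input to one another through symmetric links. Finally we reach the resulting orbit from the standard initialization. Unless stated otherwise, constants $C$ in this section depend only on $m,\kin,\kout$.

\subsection{A cycle in continuous time}
Fix $G\in[16,16\kappa]$ and put $J=1+1/G$. Consider a path with nodes $0,\dots,r$. Node $0$ has mass $M_0=1$ and leak $\lambda_0=G+1$. The other nodes have $M_j=\lambda_j=r^{-2}$. The edge $\{0,1\}$ has weight $r$, and the other edges have weight $\Lambda$. Let $M=\operatorname{diag}(M_j)$, and let $A$ be the weighted Laplacian plus $\operatorname{diag}(\lambda_j)$. For $\tau\in[0,1]$ we study
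\[
M\dot x=-Ay+w ,
\]
where $y$ plays the role of $\hat x$ and $w$ is an external input.

A node is normally \emph{free}, which means that $y_j=x_j$ and $w_j=0$. If it is \emph{held} on $[a,b]$, then $y_j$ is constant on $[a,b)$ and jumps to $x_j$ at the \emph{release} time $b$. The hold begins with a \emph{sleep} $[a,b-\alpha(b-a)]$, during which $w_j=(Ay)_j$, so that $x_j$ is constant. After the sleep $w_j=0$.

Initially $y_0(0^-)=-1/G$ and $x_0(0)=1$, and node $0$ is released at time $0$. The other nodes are free, with $(Ay(0^-))_j=0$. For a small $\tau_0>0$ chosen below, put
\[
\tau_r=1-\alpha^2/8,\qquad \tau_j=\tau_0+(1-\alpha/2)^{r-j}(\tau_r-\tau_0)\quad(1\le j<r).
\]
The holds are as follows.
\begin{itemize}
\item Node $j\ge1$ is held on $[\tau_0,\tau_j]$.
\item Node $0$ is held on $[1-\alpha/4,1]$.
\item All nodes $j\ge1$ are held again on $I_*=[1-\alpha^2/16,1]$.
\end{itemize}
On $I_*$ we modify the input. We keep $w_j=(Ay)_j$ throughout for $j\ge1$, and we let $w_0$ be the constant $w_*$ for which $x_0(1)-y_0(1^-)=-GJ$.

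The first sleep of node $j\ge2$ ends before $\tau_{j-1}$, and the sleep of node $0$ lies in $(\tau_{r-1},\tau_r)$. So no node is released while a neighbor sleeps. Writing $\Var$ for total variation, define the \emph{defect} of node $j$ as
\[
\sum_{\text{holds }[a,b]\text{ of }j}\Bigl(|(Ay(a))_j|+\sum_i|A_{ji}|\Var_{\text{sleep}}y_i\Bigr)+\bigl|(Ay(1^-)+GAy(0^-))_j\bigr|,
\]
plus $|w_*|$ if $j=0$.

\begin{lemma}[Relay]\label{lem:relay}
One can choose $\tau_0$ and $\Lambda$ as functions of $r$ so that, as $r\to\infty$:
\begin{enumerate}
\item $\Var_{(0,1)}y_0$ and the defect of node $0$ tend to zero;
\item uniformly in $j\ge1$, $\Var_{(0,1)}y_j=O(r^4)$ and the defect of node $j$ is exponentially small in $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
We let $\Lambda\to\infty$ first. Between consecutive endpoints of holds, the free coordinates of $y$, minus their equilibrium values, solve a linear system. Its matrix has the form $-(A_1+\Lambda A_2)$, with $A_1,A_2$ positive semidefinite for the inner product given by the masses. Some of its eigenvalues are of order $-\Lambda$. The others converge, with their spectral subspace, to those of the system in which the edges of weight $\Lambda$ are contracted. For bounded data, $y$ and $\dot y$ therefore converge to the contracted solution, uniformly away from the left endpoint. Moreover $\max_j|y_j|$ does not increase between releases. We shall also use the mass balance
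\begin{equation}\label{eq:mass}
\frac{d}{d\tau}\sum_jM_jx_j=\sum_j(w_j-\lambda_jy_j).
\end{equation}

\emph{Before $\tau_0$.} In the limit, nodes $1,\dots,r$ share a value $z$, and
\[
\dot y_0=-\lambda_0y_0-r(y_0-z),\qquad \dot z=r^2(y_0-z)-z .
\]
Thus $z=\beta_1e^{-\omega_1\tau}-\beta_2e^{-\omega_2\tau}$, where $\omega_1\to\lambda_0$, $\omega_2\sim r^2$, $\beta_1\to1$ and $\beta_2\to J$. Let $\tau_0$ be the zero of $\dot z$. Then $\tau_0=O(r^{-2}\log r)$ and $z_*:=z(\tau_0)\to1$. Since $r(y_0-z)=(\dot z+z)/r$, the variation of $y_0$ on $(0,\tau_0]$ is $o(1)$. For $j\ge1$, the quantity $(Ay(\tau_0))_j=-M_j\dot y_j(\tau_0^-)$ tends to zero as $\Lambda\to\infty$.

\emph{From $\tau_0$ to $\tau_r$.} For $j\ge2$, the neighbors of $j$ are held until $\tau_{j-1}$. As $\Lambda\to\infty$, this hold thus contributes nothing to the defect, and $x_j-y_j\to0$ up to time $\tau_{j-1}$. Just before $\tau_j$, the only node of $\{1,\dots,r\}$ with $x\ne y$ in the limit is therefore $j$. By \eqref{eq:mass} and induction on $j$, the jumps are bounded uniformly in $\Lambda$.

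Released nodes are contracted to a held node. Hence $y_j\to z_*$ for all $j\ge1$, away from the release times. Until node $0$ is held, it obeys $\dot y_0=-\lambda_0y_0+r(z_*-y_0)$ in the limit. So $y_0$ moves monotonically between two values $1+o(1)$, and $|\dot y_0|\le Cre^{-r(\tau-\tau_0)}$. The hold of node $1$ contributes $O(r^2(1-\alpha/2)^r)$ to its defect, and the hold of node $0$ contributes $o(1)$. Now \eqref{eq:mass} gives $M_j(x_j-y_j)=O(1)$ at each release, whence $|y|=O(r^2)$.

\emph{After $\tau_r$.} Node $0$ is held. The common value $z$ of the other nodes starts at $O(r)$ and relaxes to $r^2y_0/(r^2+1)$ at rate $r^2+1$. Thus $\int|z|=O(1)$, and $(Ay)_j$ is exponentially small on $I_*$ for $j\ge1$. This completes the bound on their defects.

The total mass starts at $1+o(1)$. Without $w_*$, it decreases by $\lambda_0+o(1)$, which gives $x_0(1)-y_0(1^-)=-\lambda_0+o(1)=-GJ+o(1)$. Hence $w_*=o(1)$. The remaining term in the defect of node $0$ is $o(1)$, because $\sum_j(Ay)_j=\sum_j\lambda_jy_j$ and $y_0(1^-)+Gy_0(0^-)=o(1)$.

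Finally, on each of the $O(r)$ intervals between endpoints of holds, $\dot y_j$ is a combination of at most $r+1$ real exponentials. It changes sign at most $r$ times there. Since $|y|=O(r^2)$, we get $\Var y_j=O(r^4)$ for all large $\Lambda$.
\end{proof}

\subsection{An approximate orbit}
For each $n$ let $p=\alpha n+O(1)$ be the integer with $G_n:=\kin^n\kappa^p\in[16,16\kappa)$. We let $n\to\infty$ along multiples of $4$ for which $G_n$ converges, and take $G$ to be the limit. Put $\mu=G_n^{1/n}$ and
\[
\X=\{f:\Z\to\R\mid f(t+n)=-G_nf(t)\},\qquad \|f\|=\sum_{t=0}^{n-1}\mu^{-t}|f(t)|.
\]
The sum can be taken over any period. The shift $(Uf)(t)=\mu f(t-1)$ is an isometry with $U^n=-1$. We identify $f$ with $\sum_{t=0}^{n-1}\mu^{-t}f(t)U^t$. This makes $\X$ a commutative normed algebra, with an isometric involution given by $U^*=U^{-1}$.

The forward shift is $E=\mu U^{-1}$, and the second difference is $D=E-2+E^{-1}$. Both $1-E^{-1}$ and $D$ are invertible, because $\X$ contains no nonzero affine sequence. Let $h\in\X$ be given by $h(t)=k^t$ for $-n<t\le0$. Since $(1-E/k)h=1+G_nk^{-n}$, we have $\|h\|,\|h^{-1}\|\le C$.

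A signal on $\Z$ is \emph{cyclic} if $s(t+n)=-s(t)$, $l(t+n)=G_nl(t)$ and $\hat x,x\in\X$. It has $p$ saturated symbols per period, and it is determined by the values of $s,l,e$ over one period. The increments of its input are
\[
\phi:=(1-E^{-1})u=(E-1)v+De .
\]

\begin{lemma}[Approximate orbit]\label{lem:approx}
For every $\varepsilon>0$ there are $r$ and $\Lambda$ such that the following holds for all large $n$ in our sequence. The nodes $0,\dots,r$ have strict cyclic signals with a common scale $l_j(1)=\delta$, with $\|v_0^{-1}\|\le C$, and with residuals
\begin{equation}\label{eq:res}
\gamma_j=nM_j\phi_j+(Av)_j
\end{equation}
satisfying $\|\gamma_j\|\le\varepsilon\lambda_j$ and $\sum_j\|\gamma_j\|(1+\|v_j\|)\le\varepsilon$.
\end{lemma}
\begin{proof}
Fix a large $r$, and $\Lambda$ as in Lemma~\ref{lem:relay}. In this proof $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and may depend on $r$ and $\Lambda$. Let $t_J=\lceil3\log_kn\rceil$, and define $\delta$, which is of order $n^{-3}$, by
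\[
\delta(1+k+\dots+k^{t_J-1})=J-n^{-1/2}.
\]

\emph{Construction.} Start from the initial values $x(0)$ and $\hat x(0)=y(0^-)$ of the continuous cycle. Run $nMu=-A\hat x+w$ for $n$ steps with the zooming coder, subject to two changes.

First, if $l_j(t)<16\kappa\delta$, we force a saturated symbol with the sign of $x_j(t)-\hat x_j(t-1)$, taking $+1$ if this is zero. We also nudge $x_j(t)$ by $v_j(t)$, so that the step is admissible. This rule keeps the scale from falling below $\delta$.

Second, we imitate each hold $[a,b]$. We set $w_j=(A\hat x)_j$ at the steps $t$ for which the continuous cycle prescribes $w_j=(Ay)_j$ at time $t/n$. After the first $\lceil\log^3n\rceil$ steps of the sleep, we nudge $e_j$ to zero. We then suspend the first rule, so that the agent sends zeros until the sleep ends. On $nI_*$ we set $w_0=w_*$.

\emph{Comparison with the continuous cycle.} By Lemma~\ref{lem:track} and Gronwall's inequality, $x$, $\hat x$ and $\Phi$ are $O(1)$. So $u=O(1/n)$ apart from nudges. Since the scales are bounded, a saturated run at scales above $\delta$ lasts $O(\log n)$ steps. Thus, while $l_j\ge\delta$, the last assertion of Lemma~\ref{lem:track} applies at least once in every $O(\log n)$ steps. After $\log^3n$ such steps with $|u_j|\le\bar u$, where $\bar u\ge\delta$, we get
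\begin{equation}\label{eq:settle}
\Phi_j=O(\bar u\log n).
\end{equation}
At the beginning of a sleep this applies with $\bar u=O(\delta)$. Hence all nudges are $O(\delta\log n)$, and the zeros start at a scale between $\delta$ and $O(\delta\log n)$. They are followed by forced saturations, which bring the scale back to $\delta$ at step $nb+O(\log^3n)$. Up to that step $\hat x_j$ varies by $o(1)$.

For a free node, \eqref{eq:settle} gives $e_j=O(n^{-1}\log n)$, except during $O(\log^3n)$ steps after a release. By Gronwall's inequality, $x(\lfloor n\tau\rfloor)$ converges uniformly to the continuous solution, and $\hat x(\lfloor n\tau\rfloor)\to y(\tau)$ away from releases. Sum \eqref{eq:pot} over the free stretches and use $|v|\le l$. At a release, $\Phi_j$ tends to the size of the jump. So for every closed interval $I$, counting jumps in the variation,
\begin{equation}\label{eq:var}
\sum_{t\in nI}|v_j(t)|\le c_0^{-1}\Var_Iy_j+o(1).
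\end{equation}

\emph{Closing the cycle.} In the last hold of each node, move the end of the run of zeros by $O(\log^3n)$ steps so that $l_j(n+1)=G_n\delta$. This is possible because replacing a zero by a saturated symbol multiplies the final scale by $\kappa$. Change $w_*$ by $o(1)$ so that $e_0(n)=-G_ne_0(0)$. This alters no symbol, since $e_0$ is close to $-GJ$ on $nI_*$. For $j\ge1$ we have $e_j(n)=e_j(0)=0$. Therefore $s,l,e$ extend to admissible cyclic signals.

Include the nudges in $w$. They add $O(n^2\delta\log n)=o(1)$ to its variation. Then $\gamma(t)=w(t)-w(t-1)$ for $0<t<n$, and, in terms of the simulated estimates,
\[
\gamma(n)=-G_nw(0)-w(n-1)+A\bigl(\hat x(n)+G_n\hat x(0)\bigr).
\]
By \eqref{eq:var}, $\|\gamma_j\|$ is at most $C$ times the defect of $j$, plus $o(1)$. Also $\|v_0\|\le C$ and $\|v_j\|\le Cr^4$. For large $r$, Lemma~\ref{lem:relay} gives the bounds on the residuals.

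\emph{Inverting $v_0$.} By the choice of $\delta$, node $0$ sends $+1$ at steps $1,\dots,t_J$ and is left with an error $n^{-1/2}+O(n^{-1}\log n)$. It then sends zeros until $\Phi_0=O(n^{-1/2})$. Using \eqref{eq:pot} from that step on, we obtain
\[
\|v_0-J(1-1/k)U^{t_J}h\|\le c_0^{-1}\Var_{(0,1)}y_0+o(1).
\]
For large $r$, a Neumann series gives $\|v_0^{-1}\|\le C$. Finally, an arbitrarily small change of the errors makes the signals strict.
\end{proof}

\subsection{An exact orbit}
Because $v_0$ is invertible, every residual is a small combination of shifts of $v_0$. To supply it through \emph{symmetric} links, we shall need $\sum_j\gamma_jv_j^*$ to be self-adjoint. A few auxiliary agents arrange this. Write $\Sk f=f-f^*$.

\begin{lemma}[Balancing]\label{lem:bal}
Let $n$ be large and $\psi\in\X$ with $\|\psi\|\le1$. There are at most $C$ strict cyclic signals, with $l_i(0)=1$ and $\|v_i\|,\|\phi_i\|\le C$, such that $\psi+\sum_i\phi_iv_i^*$ is self-adjoint.
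\end{lemma}
\begin{proof}
\emph{The symbols.} Take a partition of unity on $[-4n/5,0]$ by at most $C$ hat functions $\chi_I$ with slopes at most $C/n$. Each is supported in an integer interval $I\subset[-4n/5,0]$ with at most $\alpha n/10$ points. Let $t_1$ be a large constant.

To each $I$ we attach two signals, indexed by $(I,+)$ and $(I,-)$, with $l(0)=1$. In the period $(-n,0]$ both are saturated on $I\cup(-q,0]$, where $q\ge\alpha n/2$ is chosen so that this set has $p$ points. All other symbols are zero. The saturated symbols equal $+1$, except that those of $(I,-)$ equal $-1$ for $t\le-t_1$. The scale is $k^t$ on $(-q,0]$, and it is at most $C\kin^{n/5}\kappa^{\alpha n/10}=C\kappa^{-\alpha n/10}$ on $I\setminus(-q,0]$. Hence
\begin{equation}\label{eq:near}
\|v_{I,+}-h\|=o(1),\qquad\|v_{I,-}-h\|\le Ck^{-t_1}+o(1).
\end{equation}
Let $\mathcal C$ be the closed convex cone of families $e=(e_i)$ in $\X$ with $s_ie_i\ge0$, and $e_i=0$ wherever $s_i=0$. Define the linear map $\mathcal Te=\Sk\sum_i(De_i)v_i^*$.

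\emph{Approximating one target.} Fix $1\le\ell\le n/2$ and a sign. We approximate $\pm hh^*\Sk U^{-\ell}$ by an element of $\mathcal T\mathcal C$. Read
\[
\pm U^{-\ell}+b_1+b_2(U^{-n/4}-U^{-3n/4})
\]
as a sequence on $(-n,0]$, and choose real $b_1,b_2$ so that its sum and its first moment vanish. The coefficient of $b_2$ in the first moment is $-\frac n4G_n^{-1/4}(1-3G_n^{-1/2})$. Since $G_n\ge16$, both numbers are bounded by $C$. The sequence then equals $Dg$, where $g$ vanishes outside $(-3n/4,0)$ in this period and is piecewise linear there, with at most three pieces and slopes at most $C$. The terms with $b_1$ and $b_2$ are self-adjoint, so $\Sk Dg=\pm\Sk U^{-\ell}$.

Let $g_+$ and $g_-$ be the positive and negative parts of $g$ on $(-n,0]$. For $t\in[-4n/5,0]$ put $f_\pm(t)=\sum_{t'=t}^{0}k^{t-t'}g_\pm(t')$, and put $f_\pm=0$ on the rest of the period. These sequences equal $hg_\pm$ up to errors exponentially small in $n$. They have increments at most $C$ and satisfy $0\le f_\pm(t)\le C|t|$ and $\|Df_\pm\|\le C$. The product rule gives $\|D(\chi_If_\pm)\|\le C$. Set
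\[
e_{I,+}=\chi_If_+,\qquad e_{I,-}=-\chi_If_-1_{\{t\le-t_1\}} .
\]
To one of the $e_{I,+}$ add $b_3k^t1_{\{t>-q\}}-f_-1_{\{t>-t_1\}}$, with $b_3=Ct_1k^{t_1}$ so large that this term is nonnegative.

Now $e\in\mathcal C$ and $\sum_ie_i=hg+b_3h+o(1)$. Also $\|De_{I,-}\|\le Ct_1$, and $\|De_{I,+}\|$ is bounded in terms of $t_1$. Since $\|\Sk D\|=O(1/n)$, \eqref{eq:near} yields
\[
\bigl\|\mathcal Te\mp hh^*\Sk U^{-\ell}\bigr\|\le Ct_1k^{-t_1}+o(1),
\]
uniformly in $\ell$.

\emph{Solving exactly.} If $\xi^*=-\xi$, then $\xi=hh^*\sum_{\ell=1}^{n/2}\xi_\ell\Sk U^{-\ell}$ with $\sum_\ell|\xi_\ell|\le C\|\xi\|$. Fix $t_1$ large. For large $n$, a nonnegative combination of the families above gives $e\in\mathcal C$ with
\[
\|\mathcal Te-\xi\|\le\|\xi\|/2,\qquad\sum_i\|De_i\|\le C\|\xi\|.
\]
Apply this to the remainder repeatedly and sum. We get $\mathcal Te=\xi$, with twice the bound. The errors $v_i+e_i$ give strict signals. For these signals, $\Sk(\psi+\sum_i\phi_iv_i^*)$ is $\mathcal Te$ plus a term of norm at most $C$ that does not depend on $e$. Take $\xi$ to be minus that term.
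\end{proof}

A \emph{signed network} is a system \eqref{eq:sys} with $K_{ji}=B_{ji}/\mathsf m_j$, where the masses $\mathsf m_j$ are positive, $B$ is symmetric, and the leaks $-B_{jj}-\sum_{i\ne j}|B_{ji}|$ are nonnegative.

\begin{proposition}[Growing orbit]\label{prop:orbit}
For some $n$ there is a signed network with $|K_{jj}|\le1/2$ that has a solution made of strict cyclic signals. At each time, the ratio of any two scales is an integer power of $\kappa$. Moreover $\inf_t\mu^{-t}\max_j|x_j(t)|>0$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:approx} with a small $\varepsilon$, and Lemma~\ref{lem:bal} with $\psi=\varepsilon^{-1}\sum_{j=0}^r\gamma_jv_j^*$. Multiply the auxiliary signals by the number $\beta\in(\sqrt\varepsilon/\kappa,\sqrt\varepsilon]$ with $\beta k\in\delta\kappa^{\Z}$. Add them as isolated nodes with $nM_j=\varepsilon/\beta^2$ and $A_{jj}=\lambda_j=1/2$, and define their residuals by \eqref{eq:res}. The new nodes have $\|\gamma_j\|,\|v_j\|\le C\sqrt\varepsilon$. The sum $\sum_j\gamma_jv_j^*$ over all nodes is now self-adjoint.

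Define a matrix $H$ over $\X$ whose only nonzero entries are
\[
H_{j0}=\gamma_jv_0^{-1},\quad H_{0j}=H_{j0}^*\quad(j\ne0),\qquad
H_{00}=\Bigl(\gamma_0-\sum_{j\ne0}H_{0j}v_j\Bigr)v_0^{-1}.
\]
Then $Hv=\gamma$. The entry $H_{00}$ is self-adjoint, because
\[
H_{00}v_0v_0^*=\sum_j\gamma_jv_j^*-\sum_{j\ne0}(\gamma_jv_j^*+\gamma_j^*v_j).
\]
For small $\varepsilon$, every row satisfies
\begin{equation}\label{eq:dom}
\sum_{j'}\|H_{jj'}\|\le C\sqrt\varepsilon\,\lambda_j<\lambda_j/\kappa .
\end{equation}
Dividing \eqref{eq:res} by $1-E^{-1}$ gives
\begin{equation}\label{eq:exact}
nM_ju_j=((H-A)\hat x)_j .
\end{equation}

It remains to replace the time shifts in $H$ by agents. For $0\le i<n$ choose $\theta_i\in[1,\kappa)$ with $\theta_i(\mu/\kin)^i\in\kappa^{\Z}$. Agent $(j,i)$ has mass $nM_j\theta_i^{-2}$, state $\theta_iU^ix_j$, estimate $\theta_iU^i\hat x_j$ and scale $\theta_i\mu^il_j(t-i)$. This is a strict cyclic signal, and the scales have the required ratios. Put
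\[
B_{(j,i),(j',i')}=\frac{\bigl(U^{i-i'}(H-A)_{jj'}\bigr)(0)}{\theta_i\theta_{i'}} .
\]
The numerator is the coefficient of $U^{i'}$ in $U^i(H-A)_{jj'}$. Multiplying \eqref{eq:exact} by $\theta_i^{-1}U^i$ therefore gives \eqref{eq:sys}. The matrix $B$ is symmetric, since $f^*(0)=f(0)$.

The part of $B$ coming from $A$ links only agents with equal $i$, and has leaks $\lambda_j\theta_i^{-2}$. By \eqref{eq:dom}, the leaks remain positive when $H$ is added. The diagonal entries of $K$ are at most $1/2$ in modulus for auxiliary agents, and $O(1/n)$ for the others. Finally $B$ is nonsingular and $\hat x\ne0$, so some $x_j$ is not identically zero. All its shifts are present, which proves the last assertion.
\end{proof}

\subsection{Reaching the orbit}
From now on $n$ is fixed, and constants may depend on the orbit. Its growth makes it robust, since bounded errors become negligible.

\begin{lemma}[Trapping]\label{lem:trap}
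Given a finite set of strict cyclic signals, there is $C_1$ such that the following holds for all small $\eta>0$. Consider a solution of \eqref{eq:sys}--\eqref{eq:dec} with $\sum_i|K_{ji}|\le2$ for all $j$. Let each agent $j$ in a set $V_0$ be assigned a reference signal from the given set, with state $\bar x_j$, estimate $\bar y_j$, input $\bar u_j$ and scale $\bar l_j$. Suppose that, for some $T$ and some $R\ge\mu^T$:
\begin{enumerate}
\item for $j\in V_0$, $l_j(T+1)=\bar l_j(T+1)$, and both $|x_j(T)-\bar x_j(T)|$ and $|\hat x_j(T)-\bar y_j(T)|$ are less than $\eta\mu^T$;
\item for $j\in V_0$, $\|\sum_{i\in V_0}K_{ji}\bar y_i-\bar u_j\|<\eta$ and $R\sum_{i\notin V_0}|K_{ji}|<\eta\mu^T$;
\item for $j\notin V_0$, $\sum_i|K_{ji}|<\eta$ and $|x_j(T)|+|e_j(T)|<R$.
\end{enumerate}
Then $|x_j(t)-\bar x_j(t)|\le C_1\eta\mu^t$ for all $j\in V_0$ and $t\ge T$.
\end{lemma}
\begin{proof}
Choose $C_0\ge2$ with $|\bar y(t)|\le(C_0-1)\mu^t$ for all the given signals. We show by induction on $t$ that agents in $V_0$ send their reference symbols after $T$, and that $|\hat x_j(t)|\le C_0R\mu^{t-T}$ for all $j$.

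Assume this up to time $t$. For $j\in V_0$, the difference $\hat x_j-\bar y_j$ has stayed constant, and $|u_j(t')-\bar u_j(t')|\le(3+C_0)\eta\mu^{t'}$ for $T\le t'\le t$. Summing gives the claimed bound at time $t+1$. The inequalities of a strict cyclic signal hold with a margin proportional to $\mu^t$. So for small $\eta$ the next symbol is the reference one, and the bound on $\hat x_j$ persists. For $j\notin V_0$, \eqref{eq:err} gives
\[
|\hat x_j(t+1)|\le R+2\sum_{t'=T}^t|u_j(t')|\le R+\frac{2\eta C_0R}{\mu-1}\mu^{t+1-T},
\]
which suffices when $\eta\le(\mu-1)/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:div}]
Let $V_0$ be the network of Proposition~\ref{prop:orbit}, and use its orbit as the reference.

\emph{Steering.} Take a large integer $t_2$, and rescale the orbit so that $\bar l_j(t_2+1)=\kin^{t_2}\kappa^{o_j}$ with integers $0\le o_j<t_2$. Define a target signal for each $j\in V_0$ as follows. For $t\le1$ it has $x=\hat x=s=0$, and $l(1)=1$. At steps $2,\dots,t_2$ it has $o_j$ symbols $+1$ and otherwise zeros, with $e=v$. Afterwards it has the symbols and errors of the orbit.

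These signals are strict. For $t>t_2$ their states and estimates differ from those of the orbit by constants. The missing input $u-K\hat x$ is thus zero for $t\le0$ and constant for $t>t_2$. At each agent it is a linear combination of the steps $1_{\{t\ge q\}}$, $1\le q\le t_2+1$.

\emph{Starting.} Start the algorithm at time $-t_*$ with $l_0=\kin^{-t_*}$ and with zero states on $V_0$. By time invariance and homogeneity, this normalization loses nothing. Add agents $q=0,\dots,t_2+1$ of unit mass, with initial states
\[
\kappa^{t_*/2}+\sum_{t=1-t_*}^q\kappa^{t_*}k^{t-1}.
\]
Fix a horizon $T>t_2+1$ and let $t_*\to\infty$. If the accumulated input of agent $q$ stays bounded, it sends $+1$ up to time $q$ and zeros from then until $T$, and its signal is strict. In that case
\[
\hat x_q(t)-\hat x_{q-1}(t)=\kappa^{t_*}k^{q-1}1_{\{t\ge q\}}\qquad(t\le T).
\]
So the missing input is supplied exactly by new entries of $B$ of size $O(\kappa^{-t_*})$, which do not depend on $T$. Add the transposed entries too, and lower the diagonal by $O(\kappa^{-t_*})$ to keep the leaks nonnegative.

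The new agents then accumulate an input $O(T)+o(1)$ up to time $T$. The new diagonal terms on $V_0$ have no effect for $t\le1$, and an effect $o(1)$ up to time $T$. By induction on $t$, for large $t_*$ all agents send the intended symbols up to $T$, with strict signals.

Take $R=C\kappa^{t_*}$. At time $T$, the deviations from the orbit and the quantities $R\sum_{i\notin V_0}|K_{ji}|$ are bounded independently of $T$, once $t_*$ is large. Given any $\eta>0$, choosing first $T$ and then $t_*$ thus satisfies the hypotheses of Lemma~\ref{lem:trap}.

\emph{Removing signs.} We use the double cover of \cite{Gr}. Replace each agent $j$ by two agents $j^+,j^-$ of the same mass, carrying its signal and the negative of it. For $i\ne j$, join $j^\pm$ to $i^\pm$ if $B_{ji}>0$, and to $i^\mp$ if $B_{ji}<0$, with weight $|B_{ji}|$. Join $j^+$ to $j^-$ with weight half the leak of $j$. The doubled signals solve a system
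\[
\mathsf m_ju_j=\sum_{i\ne j}c_{ji}(\hat x_i-\hat x_j),\qquad c_{ji}=c_{ij}\ge0,\qquad\sum_{i\ne j}c_{ji}<\tfrac23\mathsf m_j .
\]
The hypotheses of Lemma~\ref{lem:trap} hold with $2\eta$, for the signals of the orbit and their negatives. These hypotheses and strictness up to time $T$ are open conditions. After a small perturbation, all $c_{ji}$ and $\mathsf m_j$ are therefore positive and rational.

\emph{Removing weights.} Choose a large integer $Z$ such that all $N_j=Z^2\mathsf m_j$ are even integers and all $d_{ji}=Zc_{ji}/\mathsf m_j$ are integers. Replace agent $j$ by a cluster of $N_j$ vertices. Since $N_jd_{ji}=N_id_{ij}$ and $d_{ji}\le N_i$, we can join clusters $j$ and $i$ by a simple bipartite graph with degrees $d_{ji}$ and $d_{ij}$. All degrees are then below $2Z/3$. Inside one cluster that comes from $V_0$, add a regular graph that raises the degrees to $Z-1$. Keep one connected component, which necessarily meets every cluster.

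The maximum-degree weights of this graph are $K=-\mathcal L/Z$. If each vertex is given the initial state of its cluster, it follows the signal of that cluster. The hypotheses of Lemma~\ref{lem:trap} hold for this initial state and, by strictness, for all nearby ones. The reference signals come in opposite pairs. For small $\eta$, the theorem follows from the last assertion of Proposition~\ref{prop:orbit}.
\end{proof}

\begin{remark}[Scope]
Since the set is open, divergence has positive probability for nondegenerate Gaussian initial states. The graphs are large and have $\rho$ close to one, and some initial states are much larger than $l_0$. The theorem thus concerns the regime that \cite{CFFZ} explored by simulation, and does not contradict the convergence theorem there.
\end{remark}

\section{Neighbor-aware zooming strategy}\label{sec:new}
The counterexample uses agents whose scales are tiny compared with those of their neighbors. We now prevent this. The control law \eqref{eq:sys} is unchanged.

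We allow $P=I+K$ to be any irreducible column-stochastic matrix with $P_{jj}\ge a$, where $0<a<1$. Let $W$ be its off-diagonal part, and $\pi$ the probability vector with $P\pi=\pi$. In this section
\[
\|f\|^2=\sum_j\frac{f_j^2}{N\pi_j},\qquad \sigma=\max\{\|Pf\|:\ \1^\top f=0,\ \|f\|=1\}.
\]
For doubly stochastic $P$ this is the Euclidean norm, and if $P$ is also normal then $\sigma=\rho$.

Fix $0<\epsilon<a$. Let $\beta=1+\epsilon/20$, let $\Gamma=\beta^{n_0}$ be the least integer power of $\beta$ with $\Gamma\ge100/\epsilon$, and let $m$ be the least odd integer with $m\ge60/(a\epsilon^2)$. The coder starts from $\hat x(0)=0$ and any positive scales $l_j(0)$. At time $t\ge1$, agent $j$ computes $d_j(t)=x_j(t)-\hat x_j(t-1)$ and its \emph{demand}
\[
g_j(t)=\max\Bigl\{|d_j(t)|,\ |u_j(t-1)|,\ \beta\sum_{i\ne j}P_{ji}l_i(t-1)\Bigr\}.
\]
It takes the least integer $z\in[-n_0,n_0]$ with $\beta^zl_j(t-1)\ge g_j(t)$, or $z=n_0$ if there is none. It sets
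\[
l_j(t)=\beta^zl_j(t-1),\qquad s=Q_m\bigl(d_j(t)/l_j(t)\bigr),\qquad\hat x_j(t)=\hat x_j(t-1)+l_j(t)s,
\]
and broadcasts $(z,s)$. This takes $O(\log\frac1{a\epsilon})$ bits.

The third term of the demand warns the agent of anything its neighbors could send next.

\begin{lemma}[No relapse]\label{lem:safe}
If $l_j(t)\ge g_j(t)$, then $l_j(t+1)\ge g_j(t+1)$.
\end{lemma}
\begin{proof}
We must show that $g_j(t+1)\le\Gamma l_j(t)$. No scale grows by more than a factor $\Gamma$ in one step, so
\[
\beta(Wl(t))_j\le\Gamma\beta(Wl(t-1))_j\le\Gamma l_j(t).
\]
Each estimate $\hat x_i$ changes by at most $l_i(t)$ at time $t$. Hence
\[
|u_j(t)|\le|u_j(t-1)|+l_j(t)+(Wl(t))_j\le(2+\Gamma/\beta)l_j(t).
\]
Finally $|d_j(t+1)|\le|e_j(t)|+|u_j(t)|\le(3+\Gamma/\beta)l_j(t)$, and $3+\Gamma/\beta\le\Gamma$.
\end{proof}

\begin{theorem}[Convergence]\label{th:conv}
Let $P$ be irreducible and column stochastic with $P_{jj}\ge a$, and use the coder above. For any $x(0)\in\R^N$ put
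\[
l_0=\min_jl_j(0),\qquad R=\|x(0)\|_1+\|l(0)\|_1,\qquad T_0=\lceil\log_9(R/l_0)\rceil .
\]
For $t\ge T_0$ no quantizer saturates, and
\[
\|x(t)-\pi\1^\top x(0)\|\le\frac{10R^2}{l_0\sqrt{N\min_j\pi_j}}\ \zeta^{\,t-T_0},
\]
where $\zeta^2=\max\{\sigma^2+\epsilon(1-\sigma^2),\,(1-a)^2+\epsilon\}<1$. For doubly stochastic $P$ the limit is average consensus.
\end{theorem}
\begin{proof}
The choice of $z$ gives, componentwise,
\begin{equation}\label{eq:scale}
l(t)\le\beta\max\{|d(t)|,|u(t-1)|\}+\beta^2Wl(t-1)+l(t-1)/\Gamma .
\end{equation}
The parameters satisfy
\[
\chi:=\beta^2(1-a)+1/\Gamma+3\beta/m\le1-a+\epsilon/5<1 .
\]

\emph{Initial phase.} Since $m$ is odd, $|e|\le|d|$, and the increments of $\hat x$ are at most $2|d|$. As $K$ has norm at most $2$ on $\ell_1$,
\[
\|u(t)\|_1\le\|u(t-1)\|_1+4\|d(t)\|_1,\qquad\|d(t+1)\|_1\le\|d(t)\|_1+\|u(t)\|_1 .
\]
Thus $\|d(t)\|_1+\|u(t-1)\|_1\le9^{t-1}\|x(0)\|_1$. The column sums of $W$ are at most $1-a$. With \eqref{eq:scale}, it follows that $\|l(t)\|_1$, $\|x(t)\|_1$ and $g_j(t)$ are at most $9^tR$.

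Suppose that $l_j(t)<g_j(t)$. By Lemma~\ref{lem:safe} the same was true at all earlier steps, so $81^tl_0\le l_j(t)<9^tR$. This forces $t<T_0$. From $T_0$ on there is therefore no saturation, and $\|e\|\le\|l\|/m$.

\emph{Dissipation.} The matrix $\tilde P=I+K/(1-a)$ is column stochastic and fixes $\pi$. By Jensen's inequality it is a contraction for $\|\cdot\|$, and so is its adjoint. In particular $\|K\|\le2$. Since $0\le W\le(1-a)\tilde P$ entrywise, $\|W\|\le1-a$.

Let $f=x(t)-\pi\1^\top x(0)$, $\mathcal E=-2\langle f,Kf\rangle$ and $\mathcal D=\|f\|^2-\|Pf\|^2$. Write $K^\dagger$ for the adjoint of $K$. The two contraction properties say that $\|Kf\|^2$ and $\|K^\dagger f\|^2$ are at most $(1-a)\mathcal E$. Hence $\mathcal D=\mathcal E-\|Kf\|^2\ge a\mathcal E$, and
\[
\|Kf\|\le\sqrt{\mathcal D/a},\qquad\|K^\dagger Pf\|\le\|K^\dagger f\|+2\|Kf\|\le3\sqrt{\mathcal D/a}.
\]
These inequalities hold for every vector $f$. By irreducibility, the first one shows that $\sigma<1$.

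\emph{Lyapunov function.} Let $t\ge T_0$, and mark values at time $t+1$ by a plus sign. From $f^+=Pf-Ke$ we get
\begin{align*}
\|f^+\|^2&\le\|f\|^2-\mathcal D+6\sqrt{\mathcal D/a}\,\|e\|+4\|e\|^2\\
&\le\|f\|^2-\Bigl(1-\frac\epsilon2\Bigr)\mathcal D+\frac{22}{a\epsilon m^2}\|l\|^2 .
\end{align*}
Since $u=Kf-Ke$ and $d^+=u+e$, \eqref{eq:scale} gives $\|l^+\|\le\chi\|l\|+\beta\sqrt{\mathcal D/a}$. Therefore
\[
\|l^+\|^2\le\Bigl(1+\frac\epsilon4\Bigr)\chi^2\|l\|^2+\Bigl(1+\frac4\epsilon\Bigr)\frac{\beta^2\mathcal D}{a}
\le\Bigl((1-a)^2+\frac{3\epsilon}4\Bigr)\|l\|^2+\frac{20\mathcal D}{a\epsilon}.
\]
Put $\nu=a\epsilon^2/40$ and $V=\|f\|^2+\nu\|l\|^2$. The choice of $m$ gives $22/(a\epsilon m^2)\le\nu\epsilon/4$. As $\mathcal D\ge(1-\sigma^2)\|f\|^2$, we conclude that
\[
V^+\le\|f\|^2-(1-\epsilon)\mathcal D+\bigl((1-a)^2+\epsilon\bigr)\nu\|l\|^2\le\zeta^2V .
\]
At time $T_0$, both $\|x\|_1$ and $\|l\|_1$ are at most $9R^2/l_0$, and $f$ is an orthogonal projection of $x$. This gives the stated constant.
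\end{proof}

The choice $a=1/2$, $\epsilon=1/4$ gives one coder, with an absolute number of bits, for all networks with $P_{jj}\ge1/2$. It satisfies $1-\zeta^2\ge(1-\sigma^2)/2$.

\begin{corollary}[No global parameters]\label{cor:push}
There is one synchronous algorithm, in which each agent broadcasts one bit per step and knows only its own value and out-degree, that computes the average exponentially fast on every strongly connected digraph and for all real initial values. Its rate is at most $1-c(1-\sigma)$, where $c>0$ is an absolute constant and $\sigma$ refers to the weights $P_{jj}=1/2$ and $P_{ij}=1/(2\deg^{\rm out}_j)$ on links from $j$ to $i$.
\end{corollary}
\begin{proof}
Use the coder just described with $l_j(0)=2\deg_j^{\rm out}$. A receiver $i$ needs only $P_{ij}l_j$ and $P_{ij}\hat x_j$. These start at $1$ and $0$, and are updated from the messages alone. As in \cite{KDG}, run two instances, from $x(0)$ and from $\1$. At agent $j$ they converge at rate $\zeta$ to $\pi_j\1^\top x(0)$ and $N\pi_j>0$. Their ratio is thus eventually defined, and converges to the average at the same rate. Send the fixed number of bits of each iteration one at a time.
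\end{proof}

\section{Conclusions}\label{sec:end}
With an odd number of levels, no choice of parameters makes the original zooming rule converge on all undirected graphs from all initial states. Once agents also take their neighbors' scales into account, a fixed-length coder works on every network whose self-weights are bounded below, and on slowly mixing networks it loses only a small fraction of the gap $1-\sigma$.

Theorem~\ref{th:div} does not cover even $m$, the regime $\kin>\rho$, or initial states that are small compared with $l_0$. It also leaves open whether the original algorithm always converges on rings. Finally, the new coder needs lossless links, as the original one does, and it would be useful to have a version that tolerates erasures without any tuning to the network.

\end{document}
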